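\documentclass{elsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\hO}{\widehat\Omega}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{About Metric and Dual Characterizations of $[q]$-regularity: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the Kruger--Thao metric and Fr\'echet normal characterizations of H\"older regularity of finite collections of sets.
Both dual sufficient conditions come from one proposition, in which a tangent line inequality replaces slopes and chain rules.
One step in the original proof of the condition for $[q]$-subregularity is not justified.
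We prove that condition in full generality with its complementarity clause amended accordingly.
We prove it exactly as printed for two sets, for convex sets, and for Fr\'echet differentiable norms.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A collection of sets is regular, roughly speaking, if the distance to its intersection is controlled by the distances to the individual sets.
Such estimates serve as constraint qualifications and yield convergence rates for projection methods, cf.\ \cite{BauBor93,Kru09}.

Kruger and Thao \cite{KruTha14} introduced three H\"older properties of this kind and stated two theorems about them.
The first gives metric characterizations.
The second, our main concern, gives conditions in terms of Fr\'echet normals in Asplund spaces.
Its part on $[q]$-subregularity is derived in \cite{KruTha14} by comparing three auxiliary limiting constants, and its part on uniform $[q]$-regularity is quoted from \cite{Kru09}.

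The closest later work is by Kruger, Luke and Thao \cite{KruLukTha17}, for two sets and $q=1$, and by Cuong and Kruger \cite{CuoKru21,CuoKru20}, for general nonlinear moduli.
The latter authors first obtain slope conditions and then dualize them, using chain rules for slopes and for subdifferentials.
The underlying tools are the Ekeland variational principle and the fuzzy sum rule, as in the extremal principle and the generalized separation theorems \cite{Mor06,ZheNg11,CuoKru24}.

We use the same two tools, once each, and connect them by the tangent line inequality for the concave function $t\mapsto t^q$.
This inequality makes the Ekeland point a global minimizer of a \emph{convex} Lipschitz function over a closed set, and the multipliers can be read off directly.
No slopes, chain rules for powers, or auxiliary constants are needed.
The device is familiar from majorization methods, and we claim no novelty for it or for the two tools.

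In one respect we fall short of the printed statement.
The condition for $[q]$-subregularity in \cite{KruTha14} imposes complementarity at \emph{perturbed} points, whereas the argument given there supports it at the \emph{unperturbed} ones (Remark~\ref{gap}).
We prove the latter version without restrictions.
We prove the printed version if there are two sets, or the sets are convex, or the norm is Fr\'echet differentiable.
In the remaining case we neither prove nor disprove it.
Everything else in the two theorems is proved as printed.

Section~\ref{S2} contains the definitions and the metric characterizations.
Section~\ref{S3} treats the dual ones; its last subsection serves only to repair the step just mentioned.

Throughout, $X$ is a normed space, $\B$ and $\B^*$ are the closed unit balls of $X$ and $X^*$, $B_\delta(x)$ is a closed ball, and $d(x,\emptyset)=+\infty$.
The space $X^m$ carries the maximum norm, and its dual the sum norm.
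We identify $x\in X$ with $(x,\ldots,x)\in X^m$, so that
$$
\norm{x-\omega}=\max_{1\le i\le m}\norm{x-\omega_i}
\quad\mbox{for}\quad\omega=(\omega_1,\ldots,\omega_m)\in X^m.
$$
The Fr\'echet normal cone $N_C(c)$ consists of the functionals $x^*$ satisfying $\langle x^*,z-c\rangle\le o(\norm{z-c})$ as $z\to c$ in $C$.
The symbol $\partial$ is applied to convex functions only.

\section{$[q]$-regularity properties of collections of sets}\label{S2}

Let $\bO=\{\Omega_1,\ldots,\Omega_m\}$, $m\ge2$, be a collection of subsets of $X$ with a common point $\bar x$, and let $q\in(0,1]$.
Put
$$
\hO:=\Omega_1\times\ldots\times\Omega_m,
\qquad
f(x):=d(x,\hO)=\max_{1\le i\le m}d(x,\Omega_i)\quad(x\in X).
$$

\subsection{Definitions}

\begin{definition}[\cite{KruTha14}]\label{D1}
Each property below requires numbers $\alpha,\delta>0$ such that the stated relation holds for every $\rho\in(0,\delta)$.
At $\bar x$, the collection $\bO$ is
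\begin{enumerate}
\item[(i)]
$[q]$-semiregular if $\bigcap_i(\Omega_i-x_i)\cap B_\rho(\bar x)\ne\emptyset$ whenever $\max_i\norm{x_i}^q\le\alpha\rho$;
\item[(ii)]
$[q]$-subregular if $\bigcap_i\bigl(\Omega_i+(\alpha\rho)^{1/q}\B\bigr)\cap B_\delta(\bar x)\subseteq\bigl(\bigcap_i\Omega_i\bigr)+\rho\B$;
\item[(iii)]
uniformly $[q]$-regular if $\bigcap_i(\Omega_i-\omega_i-x_i)\cap\rho\B\ne\emptyset$ whenever $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $\max_i\norm{x_i}^q\le\alpha\rho$.
\end{enumerate}
The suprema of the admissible $\alpha$ (zero if there are none) are the moduli $\theta^q[\bO](\bar x)$, $\zeta^q[\bO](\bar x)$ and $\hat\theta^q[\bO](\bar x)$, respectively.
\end{definition}

\subsection{Metric characterizations}

The following is \cite[Theorem~1]{KruTha14}.
Our argument is close to that of \cite[Theorem~3.1]{CuoKru21}, but handles the three properties together.

\begin{theorem}\label{T1}
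Properties (i)--(iii) of Definition~\ref{D1} hold if and only if, for some $\gamma,\delta>0$ and all $x\in B_\delta(\bar x)$ and $x_1,\ldots,x_m\in\delta\B$, one has, respectively,
\begin{enumerate}
\item[(i)]
$\gamma\,d\bigl(\bar x,\bigcap_i(\Omega_i-x_i)\bigr)\le\max_i\norm{x_i}^q$;
\item[(ii)]
$\gamma\,d\bigl(x,\bigcap_i\Omega_i\bigr)\le\max_id^q(x,\Omega_i)$;
\item[(iii)]
$\gamma\,d\bigl(x,\bigcap_i(\Omega_i-x_i)\bigr)\le\max_id^q(x+x_i,\Omega_i)$.
\end{enumerate}
In each case the supremum of such $\gamma$ is the corresponding modulus.
\end{theorem}

\textbf{Proof.}
For $a\in X^m$, set $S(a):=\bigcap_i(\Omega_i-a_i)$ and $D(a):=d(0,S(a))$.
Consider pairs $(a,\omega)\in X^m\times\hO$, restricted by $\omega=\bar x$ in case (i), by $a_1=\ldots=a_m$ in case (ii), and unrestricted in case (iii).
In each case, Definition~\ref{D1} says that
\begin{equation}\label{G}
\norm{a-\omega}^q\le\alpha\rho\quad\Longrightarrow\quad S(a)\cap\rho\B\ne\emptyset
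\end{equation}
for all small $\rho>0$ and all such pairs near $(\bar x,\bar x)$.
(The premise makes $a-\omega$ small, so it does not matter which of $a$, $\omega$ is assumed to be near $\bar x$.)
The metric inequality says that
\begin{equation}\label{M}
\gamma D(a)\le\norm{a-\omega}^q
\end{equation}
for all such pairs near $(\bar x,\bar x)$.
(Since $\bar x\in\hO$, only points with $\norm{\omega-\bar x}\le2\norm{a-\bar x}$ are needed to compute $d(a,\hO)$.)

If $a=\omega$, then $D(a)=0$.
Otherwise \eqref{G} with $\rho=\norm{a-\omega}^q/\alpha$ gives \eqref{M} with $\gamma=\alpha$.
Conversely, if $\alpha<\gamma$, then \eqref{M} and the premise of \eqref{G} give $D(a)<\rho$, so \eqref{G} holds.
\qed

\section{Dual characterizations}\label{S3}

\subsection{The main theorem}

For $v\in X^m\setminus\{0\}$, let $J(v)$ be the subdifferential of the norm at $v$.
It consists of all $\xi\in(X^*)^m$ with $\sum_i\norm{\xi_i}=1$ and $\sum_i\langle\xi_i,v_i\rangle=\norm v$.
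For such $\xi$, the inequalities $\langle\xi_i,v_i\rangle\le\norm{\xi_i}\norm{v_i}\le\norm{\xi_i}\norm v$ must all be equalities.
Hence
\begin{equation}\label{J}
\langle\xi_i,v_i\rangle=\norm{\xi_i}\norm{v_i},
\qquad\xi_i=0\quad\mbox{if}\quad\norm{v_i}<\norm v.
\end{equation}

We use the two classical tools in the following forms; see \cite{Eke74,Fab89} or \cite[Theorems~2.26 and 2.33]{Mor06}.

\begin{lemma}[Ekeland variational principle]\label{Ek}
Let $(M,d)$ be a complete metric space, $g:M\to\R$ be continuous and bounded below, and $p_0\in M$.
Then some $p\in M$ satisfies $g(p)+d(p,p_0)\le g(p_0)$ and minimizes $g+d(\cdot,p)$ over $M$.
\end{lemma}

\begin{lemma}[Fuzzy sum rule]\label{Fz}
Let a convex Lipschitz function $g$ on an Asplund space attain its minimum over a closed set $C$ at $p$.
Then there are $p^k\to p$, $C\ni c^k\to p$ and $s^k\in\partial g(p^k)$ with $d(-s^k,N_C(c^k))\to0$.
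\end{lemma}

If $C$ is convex, the convex sum rule allows one to take $p^k=c^k=p$.

\begin{theorem}\label{T2}
Suppose that $X$ is Asplund and the sets $\Omega_i$ are closed.
\begin{enumerate}
\item[(i)]
$\bO$ is $[q]$-subregular at $\bar x$ if there are $\alpha,\delta>0$ with the following property.
Whenever $\rho\in(0,\delta)$, $x\in B_\rho(\bar x)$, $\omega\in\hO$ and $0<\norm{x-\omega}\le\rho$, one can find an $\varepsilon>0$ such that
\begin{equation}\label{al}
\Bigl\Vert\sum_{i=1}^mx_i^*\Bigr\Vert>\alpha
\end{equation}
for all $x'\in B_\varepsilon(x)$ and $\omega'\in\hO\cap B_\varepsilon(\omega)$ with $x'-\omega'\ne0$, and all $x_i^*\in N_{\Omega_i}(\omega_i')+\rho\B^*$ $(i=1,\ldots,m)$ subject to
\begin{gather}
\label{A}
\sum_{i=1}^m\norm{x_i^*}=q\norm{x'-\omega'}^{q-1},
\qquad
\langle x_i^*,x'-\omega_i'\rangle\ge\norm{x_i^*}(\norm{x'-\omega_i'}-\varepsilon),
\\\label{C}
x_i^*=0\quad\mbox{if}\quad\norm{x-\omega_i}<\norm{x-\omega}.
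\end{gather}
\item[(i$'$)]
Assume that the sets are convex, or $m=2$, or the norm of $X$ is Fr\'echet differentiable away from $0$.
Then (i) remains true with \eqref{C} replaced by
\begin{equation}\label{C'}
x_i^*=0\quad\mbox{if}\quad\norm{x'-\omega_i'}<\norm{x'-\omega'}.
\end{equation}
\item[(ii)]
Suppose that, for some $\alpha,\delta>0$, inequality \eqref{al} is valid whenever $\omega_i\in\Omega_i\cap B_\delta(\bar x)$, $x_i^*\in N_{\Omega_i}(\omega_i)$ and $\sum_i\norm{x_i^*}=1$.
Then $\bO$ is uniformly $[q]$-regular at $\bar x$.
For $q=1$ this condition is also necessary.
\end{enumerate}
\end{theorem}

The statement printed as \cite[Theorem~2]{KruTha14} consists of (i) with \eqref{C'}, and (ii).
All the sufficiency assertions rest on the next proposition, in which the sets need not intersect.

\begin{proposition}\label{P}
Let $\Omega_1,\ldots,\Omega_m$ be nonempty closed subsets of an Asplund space $X$.
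Let $u\in X$ and $\beta,\lambda,\tau>0$ satisfy
$$
f^q(u)<\beta\lambda,\qquad\lambda\le d\Bigl(u,\bigcap_i\Omega_i\Bigr).
$$
Then there are $x\in B_\lambda(u)$ and $\omega\in\hO$ such that $r:=\norm{x-\omega}$ satisfies $0<r^q<\beta\lambda$ and, with $\kappa:=qr^{q-1}$,
\begin{equation}\label{min}
\kappa\norm{y-z}+\beta\norm{y-x}+\tau\norm{z-\omega}\ge\kappa r
\qquad(y\in X,\ z\in\hO).
\end{equation}
Moreover, there are sequences $v^k\to x-\omega$, $\hO\ni\omega^k\to\omega$ and $\xi^k\in\kappa J(v^k)$ with
\begin{equation}\label{dual}
\limsup_{k\to\infty}\Bigl\Vert\sum_i\xi_i^k\Bigr\Vert\le\beta,
\qquad
\limsup_{k\to\infty}\sum_id\bigl(\xi_i^k,N_{\Omega_i}(\omega_i^k)\bigr)\le\tau.
\end{equation}
\end{proposition}

\textbf{Proof.}
Pick $w\in\hO$ with $\norm{u-w}^q<\beta\lambda$.
Apply Lemma~\ref{Ek}, starting from $(u,w)$, to the function $\norm{y-z}^q$ on $X\times\hO$ with the metric $\beta\norm{y-y'}+\tau\norm{z-z'}$.
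We obtain $(x,\omega)$ with $r^q+\beta\norm{x-u}<\beta\lambda$ and
$$
\norm{y-z}^q+\beta\norm{y-x}+\tau\norm{z-\omega}\ge r^q
\qquad(y\in X,\ z\in\hO).
$$
Since $\norm{x-u}<\lambda$, we have $x\notin\bigcap_i\Omega_i$, and so $r>0$.
By concavity, $t^q\le r^q+\kappa(t-r)$ for all $t\ge0$.
Taking $t=\norm{y-z}$ gives \eqref{min}.

The left-hand side $g(y,z)$ of \eqref{min} is convex and Lipschitz on the Asplund space $X\times X^m$, and $(x,\omega)$ minimizes it over $X\times\hO$.
At a point with $v:=y-z\ne0$, convex calculus shows that every subgradient of $g$ has the form
$$
\Bigl(\sum_i\xi_i+b,\ -\xi+c\Bigr),
\qquad\xi\in\kappa J(v),\quad\norm b\le\beta,\quad\norm c\le\tau.
$$
Varying one coordinate at a time shows that every Fr\'echet normal to $X\times\hO$ at $(y,z)$ has the form $(0,n)$ with $n_i\in N_{\Omega_i}(z_i)$.
Now \eqref{dual} follows from Lemma~\ref{Fz}.
\qed

\textbf{Proof of Theorem~\ref{T2}~(i).}
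Put $\rho:=\min\{\delta/2,1\}$ and $\tau:=\rho/2$, and fix $\beta\in(0,\alpha)$.
Suppose that there are points $u$ arbitrarily near $\bar x$ with $f^q(u)<\beta d(u,\bigcap_i\Omega_i)$.
Apply Proposition~\ref{P} with $\lambda:=d(u,\bigcap_i\Omega_i)\le\norm{u-\bar x}$, taking $u$ so near $\bar x$ that $x\in B_\rho(\bar x)$ and $r\le\rho$.
Let $\varepsilon$ correspond to $(\rho,x,\omega)$.

Take any sequence $x^k\to x$; for now, $x^k=x$ will do.
Set
\begin{equation}\label{test}
x':=x^k,\quad\omega':=\omega^k,\quad x_i^*:=t_k\xi_i^k,
\quad\mbox{where}\quad t_k:=\bigl(\norm{x^k-\omega^k}/r\bigr)^{q-1}\to1,
\end{equation}
with $k$ large.
The equality in \eqref{A} holds by the choice of $t_k$.
The inequality in \eqref{A} and condition \eqref{C} follow from \eqref{J}, because $v^k$ and $x^k-\omega^k$ both tend to $x-\omega$.
By \eqref{dual}, $x_i^*\in N_{\Omega_i}(\omega_i')+\rho\B^*$ and $\norm{\sum_ix_i^*}<\alpha$.
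This contradicts \eqref{al}.
Hence the inequality of Theorem~\ref{T1}~(ii) holds near $\bar x$ with $\gamma=\beta$.
\qed

\textbf{Proof of Theorem~\ref{T2}~(ii).}
Fix $\beta\in(0,\alpha)$ and $\tau>0$ with $\beta+\tau<\alpha(1-\tau)$.
We show that $\beta D(a)\le d(a,\hO)$ for all $a\in X^m$ near $\bar x$, where $D$ is as in the proof of Theorem~\ref{T1}.
Since $t\le t^q$ on $[0,1]$, this gives the inequality of Theorem~\ref{T1}~(iii).

If the estimate fails at $a$, then $a\ne\bar x$.
Apply Proposition~\ref{P} to the sets $\Omega_i-a_i$ with exponent $1$, $u=0$ and $\lambda:=\min\{D(a),2\norm{a-\bar x}/\beta\}$.
Then $\kappa=1$ and $\norm\omega\le(1+\beta)\lambda$.
So, if $a$ is near enough to $\bar x$, we have $a_i+\omega_i^k\in\Omega_i\cap B_\delta(\bar x)$ for large $k$.
By \eqref{dual}, there are $n_i^k\in N_{\Omega_i}(a_i+\omega_i^k)$ with $\limsup_k\sum_i\norm{n_i^k-\xi_i^k}\le\tau$.
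The hypothesis gives $\alpha\sum_i\norm{n_i^k}\le\norm{\sum_in_i^k}$ by homogeneity.
In the limit, $\alpha(1-\tau)\le\beta+\tau$, a contradiction.

Conversely, let Definition~\ref{D1}~(iii) hold with $q=1$ and constants $\alpha,\delta$.
Take $\omega_i\in\Omega_i\cap B_\delta(\bar x)$, $x_i^*\in N_{\Omega_i}(\omega_i)$ with $\sum_i\norm{x_i^*}=1$, and $h_i\in\B$.
For each $\rho\in(0,\delta)$ there is a $y_\rho\in\rho\B$ with $\omega_i+\alpha\rho h_i+y_\rho\in\Omega_i$ for all $i$.
Thus $\sum_i\langle x_i^*,\alpha\rho h_i+y_\rho\rangle\le o(\rho)$, which yields $\alpha\sum_i\langle x_i^*,h_i\rangle\le\norm{\sum_ix_i^*}$.
The supremum over the $h_i$ gives $\norm{\sum_ix_i^*}\ge\alpha$, so \eqref{al} holds with any smaller constant.
\qed

\begin{remark}
Since $\beta<\alpha$ was arbitrary, the hypotheses of (i) and (ii) give $\zeta^q[\bO](\bar x)\ge\alpha$ and $\hat\theta^q[\bO](\bar x)\ge\alpha$, respectively.
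\end{remark}

\subsection{Complementarity at the perturbed points}

\begin{remark}\label{gap}
The fuzzy sum rule produces two unrelated nearby points: one carries the subgradient and the other the normal.
In the last proposition leading to \cite[Theorem~2]{KruTha14}, it is asserted that, for small $\varepsilon$, the maximal distance is attained by the same indices at both points.
Closeness does not imply this.
In $\R$, with $x'=0$, the pair $(-1,1)$ has two maximal indices, while $(-1,1+t)$ has one for every $t>0$.
Nor can ties be ignored: with a single maximal index we would have $\norm{\sum_i\xi_i^k}=\kappa$, which contradicts \eqref{dual} when $\beta<\kappa$.

Without that assertion, the argument gives complementarity at the auxiliary vector ($v^k$ in Proposition~\ref{P}), and hence \eqref{C}.
The later result \cite[Theorem~2]{KruLukTha17} is formulated with such auxiliary points.
For small $\varepsilon$, \eqref{C'} implies \eqref{C}, so the printed version tests fewer multipliers and is formally stronger than (i).
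We do not know whether it holds outside the cases listed in (i$'$).
\end{remark}

To obtain \eqref{C'}, we move $x$ so as to restore the ties.
For two sets in a Hilbert space, a move of this kind appears in \cite[proof of Theorem~1]{ThaBuiCuoVer20}.

\textbf{Proof of Theorem~\ref{T2}~(i$'$).}
Suppose that $\bO$ is not $[q]$-subregular at $\bar x$.
We follow the proof of (i) with $\beta<\min\{\alpha/4,q\}$.
As $r\le1$, we have $\beta<\kappa$.

\emph{Convex sets.}
By the sentence after Lemma~\ref{Fz}, we may take $v^k=x-\omega$ and $\omega^k=\omega$.
With $x^k=x$, conditions \eqref{C} and \eqref{C'} coincide.

\emph{Two sets.}
Let $s\in(0,1)$ and $y_i:=x+s(\omega_i-x)$, $i=1,2$.
By \eqref{min} with $z=\omega$,
$$
\norm{y_i-\omega}\ge r-\beta sr/\kappa>(1-s)r\ge\norm{y_i-\omega_i}.
$$
Hence, for large $k$, the function $\norm{\cdot-\omega_1^k}-\norm{\cdot-\omega_2^k}$ is negative at $y_1$ and positive at $y_2$.
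It therefore vanishes at a point of $[y_1,y_2]\subset B_{sr}(x)$.
Since $s$ is arbitrary, there are points $x^k\to x$ equidistant from $\omega_1^k$ and $\omega_2^k$.
With these points in \eqref{test}, condition \eqref{C'} is vacuous.

\emph{Differentiable norm.}
We first bound $\kappa$ independently of $\tau$.
Take $u_0$ near $\bar x$ with $f^q(u_0)<(\beta/3)d(u_0,\bigcap_i\Omega_i)$.
Lemma~\ref{Ek} gives a point $u$ with $\norm{u-u_0}<d(u_0,\bigcap_i\Omega_i)$, so that $f(u)>0$, and with $f^q\ge f^q(u)-(\beta/3)\norm{\cdot-u}$ on $X$.
Put $\lambda:=2f^q(u)/\beta$.
Then $f^q\ge f^q(u)/3$ on $B_\lambda(u)$, whence $\lambda\le d(u,\bigcap_i\Omega_i)\le\norm{u-\bar x}\le2\norm{u_0-\bar x}$.
So Proposition~\ref{P} applies with these $u$ and $\lambda$.
If $u_0$ is near enough to $\bar x$, then, whatever $\tau$ is, it gives $x\in B_\rho(\bar x)$, $r\le\rho$ and $r^q\ge f^q(x)\ge f^q(u)/3$.
We can therefore choose $\tau\le\rho/2$ so that $\kappa\tau\le\beta\rho$.
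Let $\varepsilon$ correspond to $(\rho,x,\omega)$.

Let $j$ be the derivative of the norm of $X$.
It is norm-to-norm continuous on $X\setminus\{0\}$, being the Fr\'echet derivative of a continuous convex function \cite[Chapter~2]{Phe93}.
Put $I:=\{i\mid\norm{x-\omega_i}=r\}$ and $e_i:=j(x-\omega_i)$ for $i\in I$.
By \eqref{J}, along a subsequence, $\xi_i^k=0$ for $i\notin I$ and $\xi_i^k\to\kappa\mu_ie_i$ for $i\in I$, where $\mu_i\ge0$ and $\sum_{i\in I}\mu_i=1$.
Let $L$ be the set of those $i\in I$ which admit a sequence $\Omega_i\ni z_i^k\to\omega_i$ with
\begin{equation}\label{L}
\limsup_{k\to\infty}d\bigl(\kappa e_i,N_{\Omega_i}(z_i^k)\bigr)<\rho.
\end{equation}
The second inequality in \eqref{dual} gives $\sum_{i\in I\setminus L}\mu_i\le\tau/\rho\le1/2$.
By the first one, the functional $e:=\sum_{i\in L}\mu_ie_i/\sum_{i\in L}\mu_i$ satisfies
$$
\kappa\norm e\le2(\beta+\kappa\tau/\rho)\le4\beta<\alpha.
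$$

For each $i\notin L$, fix $\omega_i'\in\Omega_i\cap B_\varepsilon(\omega_i)$ with $\norm{x-\omega_i'}<r$.
If $i\notin I$, the point $\omega_i$ will do.
If $i\in I\setminus L$ and there were no such point, $\omega_i$ would minimize $\norm{x-\cdot}$ locally on $\Omega_i$.
This would give $e_i\in N_{\Omega_i}(\omega_i)$, and hence $i\in L$.

By the definition of $e$, the point $x$ minimizes the convex function $\max_{i\in L}\norm{\cdot-\omega_i}-\langle e,\cdot\rangle$.
This function is the uniform limit of $h_k:=\max_{i\in L}\norm{\cdot-z_i^k}-\langle e,\cdot\rangle$, so $h_k(x)\le\inf h_k+\eta_k^2$ for some $0<\eta_k\to0$.
Lemma~\ref{Ek} with the metric $\eta_k\norm{y-y'}$ and the convex sum rule give $x^k\in B_{\eta_k}(x)$ with $d(0,\partial h_k(x^k))\le\eta_k$.
Thus
$$
\sum_{i\in L}\nu_i^k\,j(x^k-z_i^k)\to e
$$
for some convex weights $\nu_i^k$ supported on the indices $i\in L$ that maximize $\norm{x^k-z_i^k}$.

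For large $k$, set $x':=x^k$, and $\omega_i':=z_i^k$ for $i\in L$.
Put $x_i^*:=q\norm{x'-\omega'}^{q-1}\nu_i^k\,j(x'-\omega_i')$ for $i\in L$, and $x_i^*:=0$ otherwise.
Then \eqref{A} holds.
So does \eqref{C'}, because the maximum $\norm{x'-\omega'}$ is attained only in $L$.
By \eqref{L}, the continuity of $j$ and $\nu_i^k\le1$, we have $x_i^*\in N_{\Omega_i}(\omega_i')+\rho\B^*$.
Finally, $\norm{\sum_ix_i^*}\to\kappa\norm e<\alpha$, which contradicts \eqref{al}.
\qed

\end{document}
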